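\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\px}{\partial_x}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\vep}{\varepsilon}
\newcommand{\bra}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\begin{document}
\title[Two sharp thresholds for higher-order KdV-type equations]{Feedback and open-loop control of KdV-type equations of order at least seven on the circle: two sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the KdV-type equation of order $2j+1$, $j\ge3$, on the circle, with a localized control that preserves the mass. Solutions are understood as strong limits of smooth solutions. With the usual damping feedback, the system is globally well-posed and exponentially stable in $H^s(\T)$ if and only if $s\ge-j$. With a prescribed control, it is well-posed if and only if $s\ge\frac12-j$. Between these thresholds uniqueness fails: for a dense set of initial states, the signal produced by the feedback, applied as a prescribed control, has a continuum of further solutions that do not decay exponentially. We also prove global exact controllability in large time, and unique continuation, for all $s\ge-j$. The proofs rest on a normal form in which the frequency of each Fourier mode is shifted by the $H^{-j}$ energy of the higher modes.
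\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
Many models of unidirectional long waves combine a quadratic transport term with a dispersion of odd order. On the circle $\T=\R/2\pi\mathbb Z$, the basic family is
\begin{equation}\label{eq}
\partial_tu+(-1)^{j+1}\px^{2j+1}u+\tfrac12\px(u^2)=f,\qquad u|_{t=0}=u^0,
\end{equation}
with $u$ real. It starts with the Korteweg--de Vries equation ($j=1$) and the Kawahara equation ($j=2$). This paper concerns $j\ge3$. When $f=0$, the mean value $[u]$, the $L^2$ norm and the Hamiltonian are conserved. These quantities do not control solutions of negative regularity, and no integrable structure is available to replace them.

\subsection{Problems under consideration}
Fix a smooth function $g\ge0$ with $\int_\T g=1$, whose support may be arbitrarily small, and let
\[Gh=g\Big(h-\int_\T gh\Big).\]
The operator $G$ is self-adjoint on $L^2$ and vanishes on constants. The \emph{open-loop system} is \eqref{eq} with $f=Gh$ for a given $h$. The \emph{closed-loop system} is \eqref{eq} with $f=-G^2u$.

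Capistrano-Filho, Kwak and Vielma Leal \cite{CKV} proved global controllability and stabilization in $H^s$ for $s\ge0$. They left three problems open for $-j/2\le s<0$ \cite[Section 6.2]{CKV}.

\smallskip
\noindent\textbf{Control problem.} \emph{Do exact controllability and stabilization persist below $L^2$?}

\smallskip
\noindent\textbf{Well-posedness problem.} \emph{Are the controlled systems globally well-posed there?}

\smallskip
\noindent\textbf{Continuation problem.} \emph{Does unique continuation hold for such rough solutions?}

\smallskip
For $j\ge3$ we answer all three down to $s=-j$, below which there is no continuous flow. The second problem has different answers for the two systems.

\subsection{Review of the results in the literature}
For KdV on the circle, local control results are due to Russell and Zhang \cite{RZ}, and global ones to Laurent, Rosier and Zhang \cite{LRZ}. The global arguments of \cite{LRZ,CKV} start from the $L^2$ energy identity.

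For \eqref{eq} with $f=0$, Hirayama \cite{Hi} proved local well-posedness for $s\ge-j/2$, and Hong and Kwak \cite{HK} made these solutions global for $j\ge3$. Yan, Jiang, Li and Huang \cite{YJLH} obtained local well-posedness for $s\ge\frac12-j$ and showed that the flow is not $C^3$ below this exponent; see Kato \cite{Ka} for $j=2$. For KdV, integrability gives well-posedness in $H^{-1}$ \cite{KT,KV}, which is optimal \cite{Mo}.

For the damped and forced KdV equation in $H^{-1}$, Shan \cite{Sh} recently constructed limits of smooth solutions and their attractor, without assuming that these limits are unique. The non-uniqueness found by Christ \cite{Ch} in negative Sobolev spaces is of another kind than ours. It concerns a much weaker notion of solution, and occurs even where the smooth flow extends continuously.

\subsection{Notation and main results}
We write $u=\sum u_ke^{ikx}$ and denote by $H_0^s$ the functions of mean zero in $H^s(\T)$, with norm $\||k|^su_k\|_{\ell^2}$. We set $\gamma_0=[g^2]$.

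Let $f\in L^1(0,T;H^s_0)$. We call $u\in C([0,T];H^s)$ a \emph{solution in $H^s$} if there are smooth solutions $u^{(n)}\in C^1([0,T];C^\infty(\T))$, with forces $f^{(n)}$ of mean zero, such that
\[u^{(n)}\to u\ \text{ in }C([0,T];H^s),\qquad f^{(n)}\to f\ \text{ in }L^1(0,T;H^s).\]
The same definition is used for both systems, and on $[0,\infty)$ it is required for every $T$. Solutions constructed by contraction in Bourgain spaces are solutions in this sense.

Limits of solutions are solutions. Solutions on adjacent intervals that agree at the junction can also be concatenated. Indeed, a Galilean transformation gives all approximants the same mean, and blending two of them over a sufficiently short time adds a force that is small in $L^1H^s$.

We use the following known result.

\begin{theorem}[{\cite[Theorems 1.3, 1.4 and Corollary 4.8]{CKV}}]\label{known}
Let $\mu\in\R$.
\begin{enumerate}
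\item There is $\gamma>0$ such that closed-loop solutions with $[u^0]=\mu$ and $\|u^0\|_{L^2}\le R$ satisfy $\|u(t)-\mu\|_{L^2}\le C(R)e^{-\gamma t}\|u^0-\mu\|_{L^2}$.
\item Given $s\ge0$ and $R>0$, there is $T$ such that any two states of mean $\mu$ and $H^s$ norm at most $R$ are joined by a control in $L^2(0,T;H^s)$.
\item A smooth solution with $f=0$ that is constant on $(0,T)\times\omega$, with $\omega$ open and nonempty, is constant.
\end{enumerate}
\end{theorem}

Our first result gives the exact range in which the feedback works.

\begin{theorem}[Closed loop]\label{closed}
Let $j\ge3$.
\begin{enumerate}
\item Let $s\ge-j$, and let $f=0$ or $f=-G^2u$. Every $u^0\in H^s$ gives a unique global solution in $H^s$. The map $u^0\mapsto u\in C([0,T];H^s)$ is continuous for every $T$.
\item For each $\mu$ there is $\gamma>0$ with the following property. If $s\ge-j$, $[u^0]=\mu$ and $\|u^0\|_{H^{-j}}\le R$, then the closed-loop solution satisfies
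\[\|u(t)-\mu\|_{H^s}\le C(s,\mu,R)\,e^{-\gamma t}\|u^0-\mu\|_{H^s},\qquad t\ge0.\]
\item Let $s<-j$, and let $f=0$ or $f=-G^2u$. For every $u^0\in H^s$ there are smooth solutions $u^{(n)}$ and times $t_n\to0$ such that $u^{(n)}(0)\to u^0$ in $H^s$, while the first Fourier coefficient of $u^{(n)}(t_n)$ tends to infinity.
\end{enumerate}
\end{theorem}

A closed-loop solution $u^\star$ also solves the open-loop system with $h=-Gu^\star$.

\smallskip
\noindent\textbf{Question $\mathcal A$.} If this signal is recorded and then applied to the same initial state, must the system follow $u^\star$ again?

\smallskip
Our second result shows that it need not, and locates the threshold.

\begin{theorem}[Open loop]\label{open}
Let $j\ge3$ and $s\ge-j$.
\begin{enumerate}
\item For all $u^0\in H^s$ and $h\in L^2(0,T;H^s)$, the open-loop system has a solution in $H^s$ on $[0,T]$. If $s\ge\frac12-j$, it is unique and depends continuously on $(u^0,h)$.
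\item Let $s+j<\sigma<\frac12$, and assume that $|u^0_k|$ is comparable to $|k|^{j-1/2-\sigma}$ for large $|k|$. Let $u^\star$ be the closed-loop solution and $h=-Gu^\star$. For each $t_0\ge0$, the open-loop system with data $(u^0,h)$ has a global solution $u$ in $H^s$ that equals $u^\star$ on $[0,t_0]$ and satisfies
\begin{equation}\label{branch}
\lim_{|k|\to\infty}\frac{|u_k(t)|}{|u_k^0|}=e^{-\gamma_0\min(t,t_0)},\qquad t\ge0.
\end{equation}
These solutions are distinct, and none converges exponentially to $[u^0]$ in $H^{-j}$.
\end{enumerate}
\end{theorem}

The data in (2) are dense in $H^s$ whenever $-j\le s<\frac12-j$. Controllability and unique continuation nevertheless hold in this range.

\begin{theorem}[Exact controllability]\label{control}
Let $j\ge3$, $s\ge-j$, $R>0$ and $\mu\in\R$. There is $T>0$ such that, for all $u^0,u^1$ of mean $\mu$ and $H^s$ norm at most $R$, there are $h\in L^2(0,T;H^s)$ and a solution in $H^s$ of the open-loop system with $u(0)=u^0$ and $u(T)=u^1$.
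\end{theorem}

For $s<\frac12-j$ we do not assert that this is the only solution with data $(u^0,h)$. In that range, Theorems \ref{open} and \ref{control} show that every initial state, including a constant one, admits a control with a continuum of solutions.

\begin{theorem}[Unique continuation]\label{ucp}
Let $j\ge3$, let $\omega\subset\T$ be open and nonempty, and let $u$ be a solution in $H^{-j}$ with $f=0$. If $u$ is smooth on $(0,T)\times\omega$, it is smooth on $(0,T)\times\T$. If it is constant on $(0,T)\times\omega$, it is constant.
\end{theorem}

\subsection{Heuristic of the article}
After a change of variables, and up to terms that are one derivative smoother, \eqref{eq} becomes
\[\dot y_k=i(k^{2j+1}-\mu k+\theta_k)y_k+f_k,\qquad \theta_k\approx k\sum_{n\gtrsim|k|}n^{-2j}|y_n|^2 .\]
The shift $\theta_k$ is bounded in $k$ when $s\ge\frac12-j$, and may be unbounded below this exponent. A feedback follows the phase of $y_k$, whatever the shift is. A prescribed force acts efficiently only if it is tuned to the shift. A recorded signal therefore damps mode $k$ only if the higher modes are being damped too. Since there is no highest mode, both outcomes are consistent. For KdV the coupling between different modes in $\theta_k$ vanishes, so this mechanism comes from the higher-order dispersion.

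The main difficulty is that, in $H^{-j}$, arbitrarily high frequencies have an effect of order one on the low ones. We control it by a cancellation in the five-wave interactions.

Several tools come from earlier work. These are normal forms \cite{Sha,BIT}, their use for high-frequency damping \cite{ET,CXZZ}, data-dependent phases \cite{TT,Kw}, modified energies \cite{CKSTT,Ts}, and norms with a large frequency parameter \cite{KV}. Data with two adjacent high modes were used for norm inflation in \cite{Hu}. Stabilization followed by local control is the strategy of \cite{LRZ,CKV}.

\subsection{Structure of the paper}
Section \ref{sec:pre} contains preliminaries and Section \ref{sec:nf} the normal form. Well-posedness and unique continuation are treated in Section \ref{sec:wp}. Sections \ref{sec:stab}, \ref{sec:non} and \ref{sec:con} prove stability, non-uniqueness and controllability. Section \ref{sec:end} lists remaining questions.

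\section{Preliminaries}\label{sec:pre}
From now on $j\ge3$ and $p=2j+1$. We replace $u$ by $u-\mu$, so that all functions have mean zero and all frequencies are nonzero. The equation becomes
\[\dot u=Lu+\cN(u)+f,\qquad (Lu)_k=i\lambda_ku_k,\quad\lambda_k=k^p-\mu k,\quad \cN(u)=-\tfrac12\px(u^2).\]
Constants may depend on $j$, $g$ and $\mu$. In Sections \ref{sec:pre}--\ref{sec:wp} they are uniform for bounded $\mu$.

\subsection{Resonance functions}
Write $k_{12}=k_1+k_2$, and so on, and $\Omega(k_1,\dots,k_n)=(\sum k_i)^p-\sum k_i^p$.

\begin{lemma}\label{res}
There are homogeneous polynomials $Q,\tilde Q$ of degree $2j-2$, positive away from the origin, such that
\[\Omega(k_1,k_2)=k_1k_2k_{12}Q(k_1,k_2),\qquad\Omega(k_1,k_2,k_3)=k_{12}k_{13}k_{23}\tilde Q(k_1,k_2,k_3).\]
Moreover $Q(x,-x)=px^{2j-2}$. If $\beta_0(x,y)=1/(xyQ(x,y))$, then $V(x,y)=\beta_0(x,y)+\beta_0(-x,y)$ is smooth and negative on $\R^2\setminus\{0\}$, and homogeneous of degree $-2j$.
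\end{lemma}

\begin{proof}
The second factorization follows from
\[\Omega(k_1,k_2,k_3)=\frac{p(p-1)(p-2)}2\int_{-k_{12}/2}^{k_{12}/2}\int_{-k_{13}/2}^{k_{13}/2}\int_{-k_{23}/2}^{k_{23}/2}(x+y+z)^{2j-2}\,dx\,dy\,dz,\]
and the first is the case $k_3=0$. Letting $k_{12}\to0$ gives $Q(x,-x)$. Explicitly,
\[Q(x,y)=\sum_{m=1}^{2j-1}\Big(\binom{2j}m-(-1)^m\Big)x^{m-1}y^{2j-1-m}.\]
Thus $(Q(x,y)-Q(-x,y))/(xy)$ is a form of degree $j-2$ in $(x^2,y^2)$ with positive coefficients. Dividing it by $Q(x,y)Q(-x,y)$ gives $-V$.
\end{proof}

\begin{lemma}\label{count}
Consider the integers $n_0,\dots,n_4$ of sum zero such that $|n_1|,|n_3|\gtrsim N$ and $\sum n_i^p$ lies in a given interval of length $O(N^{2j-1})$. For nonnegative sequences $w^i$, the sum of $\prod w^i_{n_i}$ over this set is $O(\|w^0\|_{\ell^1}\prod_{i=1}^4\|w^i\|_{\ell^2})$.
\end{lemma}

\begin{proof}
Fix $n_0$. The Cauchy--Schwarz inequality handles the terms with $n_{12}n_{34}=0$. For the others, fix $(n_1,n_2)$, and hence $m=n_{34}\ne0$. On the set $|x|\gtrsim N$, $|2x-m|\ge1$, which is a union of at most three intervals, the derivative of $x^p+(m-x)^p$ has size $\gtrsim|m||2x-m||x|^{2j-2}\gtrsim N^{2j-1}$. So there are $O(1)$ choices of $(n_3,n_4)$. The same holds with the pairs exchanged, and Schur's test applies.
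\end{proof}

\subsection{Weighted norms and polynomial maps}
Let $\kappa\ge2$ be a power of two. Set $\bra k=\max(|k|,\kappa)$, $q(k)=\bra k/|k|$ and
\[\|v\|_a=\|\bra k^{a-j}v_k\|_{\ell^2},\qquad \vep(v)=\kappa\|v\|_{-1}\le\|v\|_0,\qquad\eta(v)=\vep(v)+\kappa^{-1/8}.\]
Thus $\|\cdot\|_a$ is an equivalent norm on $H_0^{a-j}$. With $w_k=\bra k^{-j}|v_k|$ we have
\begin{equation}\label{pole}
\sum_{|k|\le\kappa}q(k)w_k\lesssim\kappa\,\vep(v).
\end{equation}
The letters $K,N$ denote dyadic numbers $\ge\kappa$, and $P_K$ restricts to $K\le\bra k<2K$. The projections $P_{\le\Lambda}$, $P_{>\Lambda}$ refer to $|k|$.

A \emph{polynomial} is a finite sum of maps
\[F(v)_k=\sum_{k_1+\dots+k_n=k}m(k_1,\dots,k_n)\,v_{k_1}\cdots v_{k_n},\qquad k\ne0.\]
We call the $k_i$ inputs and $k$ the output. For the symmetrized symbol $m$ we put $F^\sharp=|m|\prod\bra{k_i}^j$, so that $|F(v)_k|\le\sum F^\sharp\prod w_{k_i}$. The part of $F$ with $N\le\max\bra{k_i}<2N$ is denoted by $F^N$. If $\Omega\ne0$ on the support of $m$, let $\cI F$ have symbol $m/(i\Omega)$. Then
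\begin{equation}\label{hom}
L\,\cI F(v)-d(\cI F)(v)Lv=F(v).
\end{equation}

Bounds for polynomials are stated for $\|v\|_0\le1$, and are always proved for the positive sum $\sum F^\sharp\prod w_{k_i}$. They therefore extend to the associated multilinear maps, and to $dF$. Since $\bra k^a\lesssim\sum\bra{k_i}^a$, a bound for $\|F(v)\|_1$ also gives, for $a\ge0$,
\begin{equation}\label{tame}
\|F(v^1,\dots,v^n)\|_{a+1}\lesssim_{a,\kappa}\sum_i\|v^i\|_a\prod_{l\ne i}\|v^l\|_0 .
\end{equation}

\section{Normal form}\label{sec:nf}
Implicit constants are independent of $\kappa$ unless stated otherwise.

\subsection{Quadratic and cubic terms}
Let $\beta=\beta_0(k_1,k_2)$ if $k_{12}\neq0$ and $\max(|k_1|,|k_2|,|k_{12}|)>\kappa$, and $\beta=0$ otherwise. Let $B$ be the bilinear map with symbol $\beta$, and
\[\cN_\kappa(v)=P_{\le\kappa}\cN(P_{\le\kappa}v),\qquad b_2=\tfrac12B(v,v)=-\cI(\cN-\cN_\kappa).\]
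Lemma \ref{res} gives
\begin{equation}\label{beta}
|\beta(k_1,k_2)|\bra{k_1}^j\bra{k_2}^j\lesssim\max(q(k_1),q(k_2))\le\kappa .
\end{equation}
By \eqref{pole} and Young's inequality,
\begin{equation}\label{b2}
|b_2(v)_k|\lesssim\kappa,\qquad\|P_Kb_2\|_{\ell^2}\lesssim K^{1/2}+\kappa,\qquad\|\cN_\kappa\|_0\lesssim\kappa^{j+3/2}.
\end{equation}

The substitution $u=v+b_2(v)$ produces the cubic terms $-\px(vb_2)$ and $Y''=-B(v,\cN_\kappa)$. The first has symbol $-\frac{ik}6\Gamma$, where $\Gamma=\beta_{12}+\beta_{13}+\beta_{23}$ and $\beta_{il}=\beta(k_i,k_l)$. Order the inputs so that $|k_1|\ge|k_2|\ge|k_3|$. Then
\begin{equation}\label{Gamma}
|\Gamma|\lesssim|k_1|^{-2j}(1+|k|/|k_3|)\qquad\text{if }|k_1|\gg\bra k .
\end{equation}
This is clear if $|k_3|\sim|k_1|$. Otherwise it follows from $\beta_{13}+\beta_{23}=V(k_1,k_3)+O(|k_{12}||k_3|^{-1}|k_1|^{-2j})$.

Write $-\px(vb_2)=Y^h+Y'$, where $Y^h$ is the part with $|k_3|\ge10\bra k$. On that part $|\Omega|\sim|k_3||k_1|^{2j}$ and $|\Gamma|\lesssim|k_1|^{-2j}$. Hence $b_3=-\cI Y^h$ satisfies
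\begin{equation}\label{b3}
(b_3^N)^\sharp\lesssim|k|N^{-j-1},\qquad|b_3^N(v)_k|\lesssim|k|N^{-j-1/2}.
\end{equation}
By \eqref{beta} and \eqref{Gamma},
\begin{equation}\label{Yp}
(Y')^\sharp\lesssim|k|\bra k^jq(k_3).
\end{equation}
In $Y''$, let $k'$ be the frequency of the first argument of $B$. Then $\bra{k'}\sim\bra k$ and $\max(|k|,|k'|)>\kappa/2$. The symbol is $O(|k'|^{-1}\bra k^{2-2j})$, so it contributes $O(\kappa\bra k^jq(k'))$ to $(Y'')^\sharp$. Thus $Y_3=Y'+Y''$ is supported in $|k_3|\lesssim\bra k$, and
\begin{equation}\label{Y3}
Y_3^\sharp\lesssim\bra k^{j+1}q(k_3),\qquad\|P_KY_3\|_0\lesssim K^{5/2}.
\end{equation}

\subsection{Quartic terms}
For a polynomial $F$ of degree three or four, let $\Pi F$ be the part of $-\px(vF)$ made of the products $v_{k'}F^N(v)_l$ with $N^p\le c_0|k'|^{2j}$. We fix $c_0$ small. Then $|l|\ll|k'|$, and $|\Omega|\gtrsim|k'|^{2j}$ on $\Pi F$, because $|\Omega(k',l)|\gtrsim|k'|^{2j}$ while the resonance function of $F^N$ is $O(N^p)$. The remaining products satisfy $\bra{k'}\lesssim N^{p/2j}\le N^{7/6}$. Put
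\[M=-\tfrac12\px(b_2^2)-\big(\px(vb_3)+\Pi b_3\big)-B(v,Y_3),\qquad\alpha=j/p<\tfrac12 .\]

\begin{lemma}\label{quartic}
Let $|k_1|\ge\dots\ge|k_4|$ be the inputs of $M^N$. Then
\[M^\sharp\lesssim N_*^{1+\alpha}+N_*\,q(k_3)q(k_4)+\kappa^2\]
with $N_*=N$. If $|\Omega|\le N^{2j-1}$, the same holds with $N_*=\bra k$.
\end{lemma}

\begin{proof}
By \eqref{beta}, the first term of $M$ contributes $O(|k|q(k_3)q(k_4))$. In the second, a product $v_{k'}b_3^{N'}$ contributes $O(|k|(\bra{k'}/N')^j)$. This is $O(\bra k^{1+\alpha})$, since $\bra{k'}\gg N'$ forces $|k|\sim|k'|$ and $N'\gtrsim|k|^{2j/p}$.

In the third term, let $k_i$ be the frequency of $v$ and $l=k-k_i$. The part $B(v,Y'')$ contributes $O(\kappa(q(k_i)+q(l))q(k'))$. This is acceptable, as $\max(|l|,|k'|)>\kappa/2$ gives $q(l)q(k')\lesssim\kappa$. The symbol of $B(v,Y')$ is a constant times
\[\Sigma=\sum_{i=1}^4\nu_i\Gamma_i,\qquad\nu_i=(k-k_i)\beta(k_i,k-k_i).\]
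Here $\Gamma_i$ is $\Gamma$ evaluated at the other three inputs, or zero if these belong to $Y^h$. By \eqref{beta} and \eqref{Yp}, the $i$-th term contributes $O(\bra{k-k_i}q(k_3)q(k_4))$. This proves the first claim.

For the second we may assume $|k_1|\sim|k_2|\sim N\gg\bra k$. With $\nu(x)=x^{1-2j}/p$, we have
\begin{equation}\label{nu}
\nu_i=\nu(k_i)+O(|k||k_i|^{-2j})\qquad\text{if }|k_i|\gg\bra k .
\end{equation}

\smallskip\noindent\textbf{Case (a): $|k_3|\lesssim\bra k$.}
The terms $i=3,4$ are acceptable. The other two sum to $(\nu_1+\nu_2)\beta_{34}$ plus four terms like $\nu_1\beta_{23}$. Since $|k_{12}|\lesssim\bra k$, we have $|\nu_1+\nu_2|\lesssim\bra kN^{-2j}$, which handles the first. The term $\nu_1\beta_{23}=O(N^{2-4j}/|k_3|)$ contributes $O(N^{2-2j}\bra k^{2j-1}q(k_3))$, and the other three are similar.

\smallskip\noindent\textbf{Case (b): $|k_3|\sim K\gg\bra k$.}
We must show that $|\Sigma|\lesssim\bra k(KN)^{-2j}$. Replacing $k_4$ by $k_4-k=-k_{123}$ changes $\Omega$ by $O(|k|N^{2j})$, so Lemma \ref{res} gives
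\begin{equation}\label{near}
|k_{12}k_{13}k_{23}|\lesssim\bra kN^2 .
\end{equation}
If $|k_4|\le|k_3|/2$, the left side would be $\gtrsim KN^2$. Hence $|k_4|>|k_3|/2$. No $\Gamma_i$ is then truncated, and the cutoff at $\kappa$ plays no role.

We have $|\Gamma_i|\lesssim K^{-2j}$, and $|\Gamma_3|+|\Gamma_4|\lesssim N^{-2j}$ by \eqref{Gamma}. By \eqref{nu} we may therefore replace $\nu_i$ by $\nu(k_i)$. We may also replace $\beta$ by $\beta_0$. Indeed, if two inputs have sum zero, the other two have sum $k$, and their values of $\nu$ cancel up to an acceptable error. It remains to estimate
\[\Sigma_0=\sum_{\{i,l\}}\beta_0(k_i,k_l)\big(\nu(k_m)+\nu(k_n)\big),\qquad\{i,l,m,n\}=\{1,2,3,4\}.\]
This rational function is homogeneous of degree $1-4j$, and its denominator vanishes only when some $k_i=0$. It is symmetric and odd, so it vanishes at $(x,-x,y,-y)$.

Suppose $K\sim N$. Replacing $k_4$ by $-k_{123}$ costs $O(|k|N^{-4j})$. The numerator then vanishes on the three planes $k_{12}=0$, $k_{13}=0$, $k_{23}=0$, and is divisible by $k_{12}k_{13}k_{23}$. So \eqref{near} gives the claim.

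Suppose $K\ll N$. Then \eqref{near} gives $|k_{12}|+|k_{34}|\lesssim\bra k$. Each product in $\Sigma_0$ is $O(N(KN)^{-2j})$, and a derivative in $k_2$ gains a factor $N^{-1}$. We may thus take $k_1=-k_2=x$, and
\begin{align*}
\Sigma_0={}&\beta_0(x,-x)\big(\nu(k_3)+\nu(k_4)\big)+\nu(k_4)V(x,k_3)+\nu(k_3)V(x,k_4)\\
&+\nu(x)\sum_{i=3,4}\big(\beta_0(-x,k_i)-\beta_0(x,k_i)\big).
\end{align*}
This vanishes at $k_4=-k_3$, and its derivative in $k_4$ is $O((KN)^{-2j})$ for $|k_4|\sim K$. The claim follows.
\end{proof}

Let $M_0$ be the sum of the parts of the $M^N$ with $|\Omega|\le N^{2j-1}$, and put $b_4=-\cI(M-M_0)$.

Restrict $M^N$ to values of $\Omega$ in an interval of length $O(N^{2j-1})$, and apply Lemma \ref{count} by duality. On the support of $M^N$, both $|k_1|$ and $\max(|k|,|k_2|)$ are $\gtrsim N$. We put the smallest of the five frequencies in $\ell^1$. The exception is the term $q(k_3)q(k_4)$ with $|k_4|<\kappa$, for which we use \eqref{pole} for $k_4$ and $q(k_3)\le\kappa$. After applying $P_K$, the $\ell^2$ norm is
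\[\lesssim(N_*^{1+\alpha}+\kappa^2)K^{1/2}+N_*\kappa^2\vep(v).\]
For $N\gg K$ there is a further factor $\sum_{|n|\sim N}w_n^2$, which is summable in $N$. Multiplying by $K^{1-j}$ and summing, we obtain
\begin{equation}\label{M0}
\|M_0\|_1\lesssim\kappa^{1/2}+\kappa\,\vep(v).
\end{equation}
For $b_4^N$ we sum over $O(N^2)$ intervals with weights $1/|\Omega|$. With $\delta_0=\frac14-\frac\alpha2>0$, this gives
\begin{equation}\label{b4}
\|b_4^N\|_{\ell^2}\lesssim N^{1-2j}(N^{3/2+\alpha}+N\kappa^2)\log N\lesssim N^{-j}(\kappa/N)^{\delta_0}\kappa\log\kappa .
\end{equation}

\subsection{The first change of variables}
Set $\tilde b=b_3+b_4$, $b=b_2+\tilde b$, $\Psi(v)=v+b(v)$ and $Y=Y_3+\Pi\tilde b$. The estimates above give
\begin{equation}\label{bb}
\|\tilde b^N\|_{\ell^1}\lesssim N^{-4/3},\qquad\|b\|_1\lesssim\kappa^{-1},\qquad\|P_KY\|_0\lesssim K^{5/2}.
\end{equation}
For $\kappa\ge\kappa(R)$, the contraction principle defines $v=\Psi^{-1}(u)$ on $\{\|u\|_0\le R\}$, with $\|u-v\|_0\lesssim_R\kappa^{-2}\|u\|_0^2$. By \eqref{tame}, $v$ is smooth when $u$ is.

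\begin{proposition}\label{first}
Let $\kappa\ge\kappa(R)$, and let $u$ be a smooth solution with $\|u\|_0\le R$. Then
\begin{equation}\label{veq}
\dot v=Lv+\cN_\kappa(v)+Y(v)+f+\cR_1,\qquad\|\cR_1\|_1\lesssim_R\kappa\,\eta(v)\|v\|_0^3+\kappa^{-1}\|v\|_0\|f\|_0 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\cR_1=(I+db)^{-1}(E-db\,f)$, where $E=L\Psi+\cN(\Psi)-d\Psi\,(Lv+\cN_\kappa+Y)$. By \eqref{hom}, and since $db_3\,\cN_\kappa=0$,
\begin{align*}
E={}&M_0-\big(\px(vb_4)+\Pi b_4\big)-\px\big((b_2+\tfrac12\tilde b)\tilde b\big)\\
&-db_3\,Y-db_4\,(\cN_\kappa+Y)-B(v,\Pi\tilde b).
\end{align*}
All terms have degree at least four. In view of \eqref{M0}, it suffices to bound the others by $\kappa^{7/8}$ in $\|\cdot\|_1$. Note that a sequence of size $O(\bra k)$ has norm $O(\kappa^{-1/2})$.

In the second term, the products $v_{k'}b_4^N$ with $\bra{k'}\lesssim N$ give a sequence of size $O(|k|\kappa\log\kappa)$, by \eqref{b4}. Those with $N\ll\bra{k'}\lesssim N^{7/6}$ have total norm $\lesssim\sum_NN^{7/3}\|b_4^N\|_{\ell^1}\lesssim\kappa^{5/6}\log\kappa$.

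The third and fourth terms are $O(|k|)$, by \eqref{b2}, \eqref{b3} and \eqref{bb}. The fifth has $\ell^2$ norm
\[\lesssim\sum_NN^{-j}(N^{5/2}+\kappa^{j+3/2})\,\kappa\log\kappa\lesssim\kappa^{5/2}\log\kappa,\]
and $\|\cdot\|_1\le\kappa^{-2}\|\cdot\|_{\ell^2}$.

The last term is a sum of products $\nu_1v_{k_1}v_{k_2}\tilde b^N(v)_l$ with $k_1+k_2+l=k$ and $N^p\le c_0|k_2|^{2j}$. If $\min(|k_1|,|k_2|)\lesssim\bra k$, then $|k_2|\lesssim\bra k$, and \eqref{beta} bounds the sum by $\kappa\bra k\sum_NN^{-4/3}\lesssim\bra k$. Otherwise $|k_1|\sim|k_2|\gg\bra k$, and we symmetrize in $k_1,k_2$. If both frequencies satisfy the condition on $N$, we use $|\nu_1+\nu_2|\lesssim(|k|+|l|)|k_1|^{-2j}$. If only one does, then $|k_1|\lesssim N^{7/6}$ and $|\nu_i|\lesssim N^{7/6}|k_1|^{-2j}$. The sum is therefore $\lesssim\bra k\sum_NN^{7/6-4/3}\lesssim\bra k$.
\end{proof}

\subsection{The second change of variables}
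Let $Z$ be the part of $Y_3$ with $\Omega=0$. Its inputs are $k,n,-n$ and its symbol is purely imaginary. Thus
\[Z(v)_k=i\Theta_k(v)v_k,\qquad\Theta_k(v)=\sum_{n\ge1}A(k,n)\,n^{-2j}|v_n|^2,\]
with $A$ real. If $n\ne|k|$ and $\max(|k|,n)>\kappa$, then $A(k,n)=-kn^{2j}V(n,k)$. By Lemma \ref{res} and \eqref{Y3},
\begin{equation}\label{A}
\begin{gathered}
|A(k,n)|\lesssim_\kappa\min(|k|,n)\quad\text{for all }k,n,\\
A(k,n)\sim k\min(1,n/k)^{2j}>0\quad\text{for }k>\kappa,\ n\ne k .
\end{gathered}
\end{equation}

\begin{lemma}\label{X}
The polynomial $X=\cI(Y-Z)$ satisfies $\|X^N\|_0\lesssim N^{2-2j}$. Consequently $\|X\|_0\lesssim\kappa^{-j-1}$, $\|X\|_3\lesssim\kappa^{-1}$ and $\|dX\,Y\|_1\lesssim\kappa^{-1/2}$.
\end{lemma}

\begin{proof}
For $\Pi\tilde b$, use $|\Omega|\gtrsim N^{2j}$ and \eqref{bb}. For the cubic part,
\[\bra k^{-j}X^\sharp\lesssim N^{3-2j}q(k_3)/|k_{12}k_{13}k_{23}|,\]
and one of the three pair sums is $\gtrsim N$. If $q(k_3)\lesssim1$, this is $O(N^{2-2j}/|mm'|)$, where $m,m'$ are the other pair sums. We then apply the Cauchy--Schwarz inequality in $(m,m')$.

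If $q(k_3)\gg1$, then $|k_3|\ll N$, so $k_{13}$ and one of $k_{12},k_{23}$ are of size $N$. The bound becomes $O(N^{2-2j}/|k_3m|)$, with $m$ the remaining pair sum, and Young's inequality applies. The consequences follow by summation, using \eqref{bb} and $2j-2\ge j+1\ge4$.
\end{proof}

\begin{proposition}[Normal form]\label{nf}
Given $R$, fix $\kappa$ large, and let constants depend on $R$ and $\kappa$. For $\|u\|_{H^{-j}}\le R$ put $v=\Psi^{-1}(u)$, $y=v+X(v)$ and $\theta_k(u)=\Theta_k(v)$. Every solution in this ball satisfies
\begin{equation}\label{yeq}
\dot y_k=i(\lambda_k+\theta_k(u))y_k+f_k+\cR(u,f)_k,
\end{equation}
where $\cR$ is affine in $f$ and, for $a\ge0$,
\[\|y-u\|_{a+1}\lesssim_a\|u\|_0\|u\|_a,\qquad\|\cR\|_{a+1}\lesssim_a\|u\|_0(\|u\|_a+\|f\|_a)+\|u\|_a\|f\|_0 .\]
As functions of $u$, the differences $v-u$ and $y-u$ are $\frac14$-Lipschitz from $\|\cdot\|_0$ to $\|\cdot\|_1$, and $\cR$ is Lipschitz between these norms with constant $O(1+\|f\|_0)$.
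\end{proposition}

\begin{proof}
For smooth solutions, \eqref{veq} and \eqref{hom} give \eqref{yeq} with
\[\cR=\cN_\kappa+\cR_1+dX\,(\cN_\kappa+Y+f+\cR_1)-i\Theta(v)X .\]
The polynomials $b$, $E$, $X$, $\cN_\kappa$, $dX\,Y$ and $\Theta X$ are bounded in $\|\cdot\|_1$, so they satisfy \eqref{tame}. The estimates for $\Psi^{-1}$ and $(I+db)^{-1}$ follow by induction on $a$, in steps of at most one, from $v=u-b(v)$ and $(I+db)^{-1}=I-db\,(I+db)^{-1}$. The Lipschitz bounds follow from multilinearity, and they allow us to pass to the limit in each equation \eqref{yeq}.
\end{proof}

\section{Well-posedness and unique continuation property}\label{sec:wp}

\subsection{A global bound}
In this subsection constants are again independent of $\kappa$.

\begin{lemma}\label{energy}
Let $u$ be a smooth solution on $I=[t_0,t_1]$, with $|I|\le1$, $\varrho=\sup_I\|u\|_0\le R$ and $\int_I\|f\|_0\le R$. Let $\kappa\ge\kappa(R)$ and $\bar\eta=\sup_I\eta(u)$. Let $0\le\chi\le1$ be an even Fourier multiplier that is constant for $|k|\le\kappa$. Then
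\begin{multline*}
\Big|\|\chi u(t_1)\|_0^2-\|\chi u(t_0)\|_0^2-2\int_I(\chi u,\chi f)_0\Big|\\
\lesssim_R\varrho^3\Big(|I|^{1/2}\bar\eta\big(\bar\eta+\sup_I\|\chi u\|_0\big)+\kappa^{-1}\Big)+\kappa^{-1}\varrho^2\int_I\|f\|_0 .
\end{multline*}
\end{lemma}

\begin{proof}
We may replace $u$ by $v$. Let $\cF=\dot v-Lv$. Both $\cN_\kappa$ and $Z$ are orthogonal to $\chi^2v$, so \eqref{hom} gives
\[\frac d{dt}\Big(\tfrac12\|\chi v\|_0^2+(\chi v,\chi X)_0\Big)=(\chi v,\chi(f+\cR_1))_0+(\chi\cF,\chi X)_0+(\chi v,\chi\,dX\,\cF)_0 .\]
Proposition \ref{first}, Lemma \ref{X} and \eqref{bb} handle everything except the contribution of $\cN_\kappa$ to $\cF$. That contribution is $O(\varrho^3n(t))$, where
\[n=\kappa^{-1}\|\px(U^2)\|_{\ell^2},\qquad U=\kappa^{-j}P_{\le\kappa}v,\qquad\|U\|_{\ell^2}\lesssim\bar\eta,\]
because $\|\cN_\kappa\|_0\le\kappa^{j+1}n$. It suffices to prove $\int_In^2\lesssim\bar\eta^4$.

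Write $n^2=\kappa^{-2}\sum k_{12}^2\,U_{k_1}U_{k_2}U_{k_3}U_{-k_{123}}$. The terms with $\Omega=0$, and those with $\max|k_i|\le\kappa^{2/3}$, sum to $O(\bar\eta^4)$. For the others,
\[\kappa^{-2}k_{12}^2/|\Omega|\lesssim\kappa^{-4j/3}/|mm'|\le\kappa^{-j-1}/|mm'|,\]
where $m,m'$ are the two smallest pair sums. Integration by parts in time gives
\[\int_In^2\lesssim\bar\eta^4+\bar\eta^3\kappa^{-j-1}\int_I\|P_{\le\kappa}\cF\|_0\lesssim\bar\eta^4+\bar\eta^3\Big(\int_In+\kappa^{-3/2}\Big),\]
and the claim follows.
\end{proof}

A \emph{feedback} will be a real operator $\cD(t)$ on functions of mean zero, of class $C^1$ in $t$, with two properties. Its diagonal Fourier entries $\cD_{kk}$ are real, and $\cD_{kl}$, $\dot\cD_{kl}$ decrease rapidly in $|k-l|$, uniformly. Examples are $0$ and $-G^2$. We consider $f=\cD u+f^0$ with $f^0$ prescribed.

\begin{proposition}\label{global}
If $\|u^0\|_{H^{-j}}+\int_0^T\|f^0\|_{H^{-j}}\le R$, then a smooth solution satisfies $\|u(t)\|_{H^{-j}}\le C(R,T,\cD)$ for as long as it exists in $[0,T]$.
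\end{proposition}

\begin{proof}
The norms of $\cD$ for $\|\cdot\|_0$ and for $\vep$ are at most some $d$ independent of $\kappa$. Let $R_1=4e^{dT}(R+1)$ and $\eta_0=\eta(u^0)+\int_0^T\vep(f^0)$. Take $\kappa$ large, and work on an initial interval on which $\|u\|_0\le R_1$.

Apply Lemma \ref{energy} with $\chi=\kappa/\bra k$, for which $\|\chi u\|_0=\vep(u)$. On intervals of a small length, independent of $\kappa$, the terms in $\bar\eta^2$ can be absorbed. Iterating gives $\eta(u)\le C\eta_0$. The lemma with $\chi=1$ now gives
\[\|u(t)\|_0^2\le R^2+C'\eta_0+2\int_0^t\big(d\|u\|_0^2+\|u\|_0\|f^0\|_0\big).\]
If $C'\eta_0\le1$, then $\|u\|_0\le e^{dT}(2R+1)<R_1$, which closes the continuity argument.

Finally $\sum_\kappa\vep(\varphi)^2\lesssim\|\varphi\|_{H^{-j}}^2$, the sum being over powers of two. By Minkowski's inequality, $C'\eta_0\le1$ holds for some sufficiently large $\kappa$ that is bounded in terms of $R,T,d$. For this $\kappa$ we get $\|u\|_{H^{-j}}\le\kappa^jR_1$.
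\end{proof}

\subsection{Existence and uniqueness}
Fix the normal form on a ball containing the trajectories. Let $S_{kl}=\cD_{kl}/(i(k^p-l^p))$ if $k\ne l$ and $\max(|k|,|l|)\ge k_*$, and $S_{kl}=0$ otherwise. The operators $S$ and $\dot S$ gain $2j$ derivatives, and $[L,S]$ equals the off-diagonal part of $\cD$ up to an operator that gains $2j-1$ derivatives. Choose $k_*$ so that $S$ has norm at most $\frac14$ for $\|\cdot\|_0$.

Since $|\theta_k|\lesssim|k|$, equation \eqref{yeq} shows that $z=y+Sy$ satisfies
\begin{equation}\label{zeq}
\begin{gathered}
\dot z_k=(i\lambda_k+i\theta_k(u)+\cD_{kk})z_k+f_k^0+r_k,\\
\|r\|_{a+1}\lesssim(1+\|f^0\|_0)\|u\|_a+\|f^0\|_a,\qquad\|z-u\|_{a+1}\lesssim\|u\|_a .
\end{gathered}
\end{equation}
The maps $u\mapsto z-u$ and $u\mapsto r$ are Lipschitz from $\|\cdot\|_0$ to $\|\cdot\|_1$, the second with constant $O(1+\|f^0\|_0)$. The map $u\mapsto z$ is bi-Lipschitz for $\|\cdot\|_0$, and $\|u\|_a\sim\|z\|_a$ by induction on $a$.

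\begin{proposition}\label{wp}
Let $a\ge0$, $s=a-j$, $u^0\in H_0^s$ and $f^0\in L^1(0,T;H_0^s)$.
\begin{enumerate}
\item There is a solution in $H^s$ with $f=\cD u+f^0$. If the data $(u^0,f^0,\mu)$ converge, any corresponding solutions have a subsequence that converges in $C([0,T];H^s)$ to a solution.
\item The solution is unique if $a\ge\frac12$, or if $f^0\in L^1(0,T;H^{1-j})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By approximation it suffices to treat smooth data. The usual energy method gives local smooth solutions. Proposition \ref{global}, \eqref{zeq} and Gronwall's lemma give, for every $a\ge0$,
\begin{equation}\label{lin}
\sup_{[0,T]}\|u\|_a\lesssim\|u^0\|_a+\int_0^T\|f^0\|_a ,
\end{equation}
so these solutions are global. Along a convergent sequence of data, \eqref{zeq} shows that each $z_k$ is equicontinuous, and that
\[\|P_{>\Lambda}z(t)\|_a+\|P_{>\Lambda}u(t)\|_a\lesssim\|P_{>\Lambda}u^0\|_a+\int_0^T\|P_{>\Lambda}f^0\|_a+\Lambda^{-1}.\]
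By the Arzel\`a--Ascoli theorem, a subsequence of the $z$ converges in $C([0,T];H^{-j})$. So do the corresponding $u$, and the tail bound gives convergence in $C([0,T];H^s)$.

(2) For two solutions with the same data, put
\[d(t)=\|z-\tilde z\|_0,\qquad e(t)=\sum_{n\ge1}n^{1-2j}\big||z_n|^2-|\tilde z_n|^2\big| .\]
Since $v-z$ is Lipschitz with values in $H^{1-j}$, \eqref{A} gives $\sup_k|\theta_k(u)-\theta_k(\tilde u)|\lesssim d+e$.

If $a\ge\frac12$, then $e\lesssim\|z-\tilde z\|_{1/2}$, and Gronwall's lemma in this norm concludes. Suppose instead that $f^0\in L^1H^{1-j}$. The shift does not appear in
\[\frac d{dt}|z_n|^2=2\cD_{nn}|z_n|^2+2\operatorname{Re}\big(\bar z_n(f_n^0+r_n)\big),\]
so $e(t)\lesssim\int_0^t(1+\|f^0\|_1)d$. Also $d(t)\lesssim\int_0^t\big(e+(1+\|f^0\|_0)d\big)$ by \eqref{zeq}. Hence $d=e=0$.
\end{proof}

Compactness and uniqueness imply continuous dependence. This proves Theorem \ref{closed}(1) and Theorem \ref{open}(1).

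Now let $\cD=-\delta G^2$ with $\delta\in\{0,1\}$. The sequence $(G^2)_{kk}-\gamma_0$ decreases rapidly, so we may replace $\cD_{kk}$ by $-\delta\gamma_0$ in \eqref{zeq}. For $t\le T$ it follows that
\begin{equation}\label{mod}
\big\|\big(|u_k(t)|-e^{-\delta\gamma_0t}|u_k^0|\big)_k\big\|_{a+1}\le C(a,R,T)\Big(\|u^0\|_a+\int_0^T\|f^0\|_{a+1}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{ucp}}
Choose $g$ compactly supported in $\omega$, so that $G^2u$ is smooth on $(0,T)\times\T$. Let $0<t_0<t_1<T$, and suppose $u(t_0)\in H^{a-j}$. By uniqueness, $u$ is a solution in $H^{a-j}$ on $[t_0,t_1]$.

Apply \eqref{mod} there twice, first with $\delta=0$, $f^0=0$, and then with $\delta=1$, $f^0=G^2u$. Subtracting gives $(1-e^{-\gamma_0(t_1-t_0)})u(t_0)\in H^{a+1-j}$. By induction $u(t_0)$ is smooth, and so is $u$. The second statement follows from Theorem \ref{known}(3). \qed

\subsection{Proof of Theorem \ref{closed}(3)}
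Let $\varphi$ be smooth and $\xi>0$. For integers $n\to\infty$, the data
\[\varphi+2\xi\big(n^j\cos nx+(n+1)^j\cos(n+1)x\big)\]
are bounded in $H^{-j}$ and tend to $\varphi$ in $H^s$. Let $t_n=\pi/(\lambda_{n+1}-\lambda_n)\sim n^{-2j}$. By \eqref{zeq}, for $t\le t_n$ and $k\in\{n,n+1\}$ we have $k^{-j}v_k(t)=\xi e^{i\lambda_kt}+o(1)$. In the first Fourier coefficient $u_1=v_1+b(v)_1$, isolate the term
\[\beta(n+1,-n)v_{n+1}v_{-n}=-\frac{\xi^2}p\,e^{i(\lambda_{n+1}-\lambda_n)t}+o(1).\]
The remaining series converges uniformly in $n$, by \eqref{mod} for $b_2$ and by \eqref{bb} for $\tilde b$. By \eqref{veq}, each $\dot v_k$ is bounded uniformly in $n$, so this series varies by $o(1)$ on $[0,t_n]$. Thus $u_1(t_n)-u_1(0)\to2\xi^2/p$. Since $\xi$ and $\varphi$ are arbitrary, a diagonal argument finishes the proof. \qed

\section{Global stability: Proof of Theorem \ref{closed}(2)}\label{sec:stab}
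By continuity it suffices to consider smooth solutions. We write $\|\cdot\|_{0,\kappa}$ to display the parameter.

\subsection{Approach to a bounded set of $L^2$}
Fix $T_0$ with $e^{-2\gamma_0T_0}\le4^{-j}$.

\begin{lemma}\label{step}
There are $\varrho_*>0$, $\kappa_*$ and $C_*$ such that, if $\kappa\ge\kappa_*$ and $\varrho=\|u(0)\|_{0,\kappa}\le\varrho_*$, then
\[\|u(T_0)\|_{0,2\kappa}\le2^{-j}\big(1+C_*(\varrho+\kappa^{-1})\big)\varrho .\]
\end{lemma}

\begin{proof}
Lemma \ref{energy} with $\chi=1$ and a continuity argument give $\|u\|_{0,\kappa}\lesssim\varrho$ on $[0,T_0]$. For $\chi=P_{\le\kappa}$ and $\chi=P_{>\kappa}$, the same lemma gives
\[\|\chi u(t)\|_0^2=\|\chi u(0)\|_0^2-2\int_0^t(\chi v,\chi G^2v)_0+O(\varrho^3).\]
Consider the entries $(G^2)_{kl}$ with $k\ne l$ and $\max(|k|,|l|)>\kappa$. For these, $|\lambda_k-\lambda_l|\gtrsim\max(|k|,|l|)^{2j}$. Also $\|\dot v-Lv\|_{-2j}\lesssim\kappa^{-1}\varrho$, by \eqref{b2}, \eqref{bb} and \eqref{veq}. After an integration by parts in time, these entries contribute $O(\kappa^{-1}\varrho^2)$.

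Let $\mathcal L=\|P_{\le\kappa}u\|_0^2$, $\mathcal H=\|P_{>\kappa}u\|_0^2$ and $\zeta=\varrho^2(\varrho+\kappa^{-1})$. Since $G^2\ge0$ and the weight is constant for $|k|\le\kappa$,
\[\mathcal L(t)\le\mathcal L(0)+O(\zeta),\qquad\mathcal H(t)=\mathcal H(0)-2\gamma_0\int_0^t\mathcal H+O(\zeta).\]
Therefore $4^j\|u(T_0)\|_{0,2\kappa}^2\le\mathcal L(T_0)+4^j\mathcal H(T_0)\le\varrho^2+O(\zeta)$.
\end{proof}

We may assume $C_*(\varrho_*+\kappa_*^{-1})\le1$. Let $\|u^0\|_{H^{-j}}\le R$. By \eqref{mod},
\[\|u(t_1)\|_{0,\kappa}\le e^{-\gamma_0t_1}R+C(R,t_1)/\kappa .\]
Choose $t_1$ and then $\kappa\ge\kappa_*$, depending only on $R$, so that this is at most $\varrho_*$.

Put $\varrho_n=\|u(t_1+nT_0)\|_{0,2^n\kappa}$. Lemma \ref{step} first gives $\varrho_{n+1}\le\varrho_n/2$. The product of the factors $1+C_*(\varrho_n+2^{-n}\kappa^{-1})$ then converges, so $\varrho_n\lesssim2^{-jn}$. Split $u(t_1+nT_0)$ at the frequency $2^n\kappa$. The low part lies in a fixed closed ball $\mathcal B\subset L_0^2$ of radius $O(\kappa^j)$, and the high part is $O(2^{-jn})$ in $H^{-j}$.

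Let $\epsilon>0$. By Theorem \ref{known}(1), at some time the flow maps $\mathcal B$ into the open $\epsilon$-ball of $H_0^{-j}$. Since $\mathcal B$ is compact in $H^{-j}$ and the flow is continuous, the same is true for a uniform neighborhood of $\mathcal B$. Hence
\begin{equation}\label{enter}
\|u(t_*)\|_{H^{-j}}\le\epsilon\quad\text{at a time }t_*=t_*(R,\epsilon).
\end{equation}

\subsection{Exponential decay}
Let $W(t)=e^{t(L-G^2)}$. Applying Theorem \ref{known}(1) to $\epsilon\varphi$, with $\varphi$ smooth and $\epsilon\to0$, shows that $W$ decays exponentially on $L_0^2$. It commutes with the isomorphism $1-L+G^2:L_0^2\to H_0^{-p}$. So it decays on $H_0^{-p}$, and by interpolation on $H_0^{-j}$. Fix $T_1$ such that both $e^{-\gamma_0T_1}$ and the norm of $W(T_1)$ on $H_0^{-j}$ are at most $\frac18$.

Let $\varrho=\|u^0\|_{H^{-j}}\le1$. By \eqref{yeq} and \eqref{lin}, $\dot y-(L-G^2)y$ is $O(\varrho^2)$ in $H^{-j-1}$ on $[0,T_1]$. The same bound follows for $u(T_1)-W(T_1)u^0$. We use this for $|k|\le\Lambda$, and \eqref{mod} for $|k|>\Lambda$:
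\[\|u(T_1)\|_{H^{-j}}\le\big(\tfrac14+C\Lambda\varrho+C\Lambda^{-1}\big)\varrho .\]
For $\Lambda$ large and $\varrho$ small, this is at most $\varrho/2$. Together with \eqref{enter} and \eqref{lin}, it proves the theorem for $s=-j$, with a rate $\gamma\in(0,\gamma_0)$ independent of $R$.

The trajectory now stays in a fixed ball, so the constants in \eqref{zeq} are uniform in time. Thus
\[\|z(t)\|_a\le e^{-\gamma_0t}\|z(0)\|_a+C\int_0^te^{-\gamma_0(t-t')}\|u(t')\|_{\max(a-1,0)}\,dt' .\]
Induction on $a$ gives the result for all $s\ge-j$. \qed

\section{Non-uniqueness: Proof of Theorem \ref{open}(2)}\label{sec:non}
By \eqref{mod}, $|u_k^\star(t)|=e^{-\gamma_0t}|u_k^0|+O(|k|^{j-1})$. As $\sigma<\frac12$, the error is $o(|u_k^0|)$. So $u^\star(t_0)$ satisfies the same hypothesis as $u^0$, and by concatenation we may take $t_0=0$.

Let $u^\Lambda$ be the solution with initial state $u^0$ and prescribed force $-G^2P_{\le\Lambda}u^\star$. These forces converge to $Gh$ in $L^1(0,T;H^s)$ for every $T$. By Proposition \ref{wp}, a subsequence of the $u^\Lambda$ converges to a global open-loop solution $u$. We show that its high modes are not damped. Fix $T$; all constants below are independent of $\Lambda$.

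\subsection{The detuning}
Let $y,\theta$ and $y^\star,\theta^\star$ be associated with $u^\Lambda$ and $u^\star$ by the same normal form. With $S$ defined from $\cD=-G^2$, put $z^\star=y^\star+Sy^\star$ and $z=y+SP_{\le\Lambda}y^\star$. As in \eqref{zeq},
\begin{equation}\label{pair}
\begin{aligned}
\dot z_k^\star&=i(\lambda_k+\theta_k^\star)z_k^\star-\gamma_0z_k^\star+r_k^\star,\\
\dot z_k&=i(\lambda_k+\theta_k)z_k-\gamma_0\mathbf 1_{|k|\le\Lambda}z_k^\star+r_k .
\end{aligned}
\end{equation}
Here $r$, $r^\star$, $z-u^\Lambda$ and $z^\star-u^\star$ are $O(\|u^\Lambda\|_0+\|u^\star\|_0)$ in $\|\cdot\|_1$.

For $k\ge1$ let $\xi_k=k^{-j}|u_k^0|$ and $\tau_k=k^{\sigma-1/2}$. For large $k$ we have $\xi_k\sim k^{-1/2-\sigma}$ and $\xi_k\tau_k\sim k^{-1}$. Define
\[J_k(t)=\mathbf 1_{k\le\Lambda}\int_0^t\exp\Big(-\gamma_0t'-i\int_0^{t'}(\theta_k-\theta_k^\star)\Big)dt' .\]
Solving \eqref{pair} gives, on $[0,T]$,
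\begin{equation}\label{amp}
k^{-j}|z_k^\star|=\xi_ke^{-\gamma_0t}+O(\rho_k),\qquad k^{-j}|z_k|=\xi_k|1-\gamma_0J_k|+O(\rho_k),
\end{equation}
with $\sum k^2\rho_k^2\lesssim1$. The triangle inequality gives $|1-\gamma_0J_k|\ge e^{-\gamma_0t}$. In other words, a detuned force never damps more than the tuned one.

Let $\Delta_k=\Theta_k(z)-\Theta_k(z^\star)$. By \eqref{A}, $\theta_k-\theta_k^\star=\Delta_k+O(1)$. Moreover $\sum n\rho_n(\xi_n+\rho_n)\lesssim1$ and $k\xi_k^2\lesssim1$, so
\begin{equation}\label{Delta}
\Delta_k(t)=\sum_{n\ne k}A(k,n)\,\xi_n^2\big(|1-\gamma_0J_n(t)|^2-e^{-2\gamma_0t}\big)+O(1).
\end{equation}
For $k>\kappa$, every term of this sum is nonnegative. Differentiating the definition of $\Delta_k$ and using \eqref{pair}, we also find
\begin{equation}\label{dDelta}
|\dot\Delta_k|\lesssim1+\sum_n\min(k,n)(\xi_n+\rho_n)^2\lesssim\tau_k^{-2}.
\end{equation}

\subsection{Induction from high to low frequencies}
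\begin{lemma}
There are $C_0\ge1$ and $k_0$, independent of $\Lambda$, such that $|J_k|\le C_0\tau_k$ on $[0,T]$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
The claim is trivial for $k>\Lambda$. Let $k_0\le k\le\Lambda$, and assume it for all larger indices. Put $t_k=C_0\tau_k/2$, and choose $c_1>0$ with $1-e^{-2\gamma_0t}\ge2c_1t$ on $[0,T]$. For $m\ge2$, $n\ge mk$ and $t_k\le t\le T$,
\[|1-\gamma_0J_n|^2-e^{-2\gamma_0t}\ge2c_1t-2\gamma_0C_0\tau_n\ge\big(2c_1-4\gamma_0m^{\sigma-1/2}\big)t .\]
Fix $m$, independently of $C_0$, so that this is at least $c_1t$. Keeping only these $n$ in \eqref{Delta}, we obtain
\[\Delta_k(t)\ge c\,kt\sum_{n\ge mk}\xi_n^2-C\ge c_2\,t\,\tau_k^{-2},\qquad t_k\le t\le T,\]
provided $k_0$ is large. The constant $c_2>0$ does not depend on $C_0$.

The integrand of $J_k$ has modulus at most one. It equals $\exp(-i\int_0^{t'}\Delta_k)$ times a function with bounded derivative. We estimate the integral trivially up to $t_k$, and integrate by parts afterwards. By \eqref{dDelta},
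\[|J_k(t)|\le t_k+C_1\frac{\tau_k^2}{t_k}=\Big(\frac{C_0}2+\frac{2C_1}{C_0}\Big)\tau_k,\]
with $C_1$ independent of $C_0$. It suffices to take $C_0^2\ge4C_1$.
\end{proof}

By \eqref{amp}, $|u_k^\Lambda(t)|=|u_k^0|(1+O(\tau_k))$ on $[0,T]$ for large $k$, uniformly in $\Lambda$. Passing to the limit proves \eqref{branch}.

Finally, suppose that $u$ decays exponentially in $H^{-j}$. Then \eqref{pair} holds for $u$, with $\Lambda=\infty$, on $[0,\infty)$, and $\|r\|_1+\|r^\star\|_1$ is integrable. For $t\ge1$,
\[k^{-j}|z_k(t)|\ge k^{-j}|z_k(1)|-\gamma_0\int_1^\infty k^{-j}|z_k^\star|-\frac Ck\ge\xi_k\big(1-e^{-\gamma_0}-C\tau_k\big).\]
For a large fixed $k$, the right side is positive and independent of $t$. This is a contradiction. \qed

\section{Global controllability: Proof of Theorem \ref{control}}\label{sec:con}
A feedback whose gain increases near the final time makes small states smoother.

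\begin{lemma}\label{smooth}
Let $s\ge-j$, and let $u^0$ be small in $H_0^s$. There are $h\in L^\infty(0,1;H^s)$ and an open-loop solution in $H^s$ such that $\|u(1)\|_{H^{s+1/2}}\le C_s\|u^0\|_{H^s}$.
\end{lemma}

\begin{proof}
Let $a=s+j$, and let $m(t)$ be the multiplier $m_k(t)=(1-t+|k|^{-1/2})^{-1}$. Then $\frac12\le m_k\le|k|^{1/2}$ and $\dot m=m^2$. Take $h=-2\pi mu$. The operator $\cD=-2\pi Gm$ is a feedback on $[0,T]$ for each $T<1$, so we obtain a solution on $[0,1)$.

Since $2\pi[g]=1$, the sequence $\cD_{kk}+m_k$ decreases rapidly. Uniformly up to $t=1$, the operator $\cD$ loses at most half a derivative, and $S,\dot S$ gain $2j-1$ derivatives. While $\|u\|_{H^{-j}}\le1$, the derivation of \eqref{zeq} therefore gives
\[\dot z_k=(i\lambda_k+i\theta_k-m_k)z_k+r_k,\qquad\|r\|_{a+1/2}\lesssim\|mu\|_a\lesssim\|mz\|_a .\]
Because $\dot m=m^2$, we have $\frac d{dt}|m_kz_k|\le|k|^{1/2}|r_k|$. Gronwall's lemma yields $\|mu\|_a\lesssim\|u^0\|_a$. For small data this keeps $u$ in the unit ball, and it bounds $h$.

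Each $\dot z_k$ is bounded, and $|z_k(t)|\le|z_k(0)|+\int_0^1|r_k|$. Thus $z(t)$, and with it $u(t)$, converges in $H^s$ as $t\to1$. Fatou's lemma gives the estimate for $u(1)$. Finally, switch the control off at time $T$ and let $T\to1$. Proposition \ref{wp}(1) shows that $u$ is a solution on the closed interval $[0,1]$.
\end{proof}

For $s\ge0$, Theorem \ref{control} is Theorem \ref{known}(2). Let $-j\le s<0$. By Theorem \ref{closed}(2), the damping makes $u$ as small as we wish in $H_0^s$, in a time that is uniform for data of norm at most $R$. Applying Lemma \ref{smooth} $2j$ times then steers it into the unit ball of $L_0^2$.

The change $(t,x)\mapsto(-t,-x)$ preserves the open-loop system, with $g$ reflected and $h$ replaced by $-h(-t,-x)$. So $u^1$ is reached in the same way from a state in that ball. We join the two intermediate states by Theorem \ref{known}(2), and concatenate. \qed

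\section{Concluding remarks and open issues}\label{sec:end}

\subsection{Lower orders}
The assumption $j\ge3$ gives the remainder in Proposition \ref{nf} a gain of one full derivative, and it is needed in Lemma \ref{energy}. We make no claim for $j\le2$. The function $V$ of Lemma \ref{res} vanishes for $j=1$, but is negative for $j=2$.

\smallskip
\noindent\textbf{Problem $\mathcal A$:} Does Theorem \ref{open} hold for the Kawahara equation?

\subsection{Other initial states}
Section \ref{sec:non} uses Fourier coefficients of a definite power size. For lacunary data, the effect of a mode on its own frequency is no longer negligible.

\smallskip
\noindent\textbf{Problem $\mathcal B$:} For which $u^0\in H^{-j}\setminus H^{1/2-j}$ does the recorded feedback determine the solution?

\end{document}
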